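# Estimates for the best realization of the Weak Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst realization of the Weak Greedy Algorithm in a Hilbert space becomes slower as the weakness parameter $t$ decreases. We show that the best realization becomes faster. For each $0<t\le1$, a simple selection rule gives the rate $m^{-1/2+\beta(t)}$ on the convex hull of any dictionary in which greedy maximizers exist, with $\beta(t)$ determined by an explicit equation. This is the exact worst-case order for realizations that use only maximizers and previously chosen elements. We also prove a lower estimate for all realizations, which shows that the best possible exponent is $1/2-t+O(t^2\ln(1/t))$ as $t\to0$. For nonincreasing weakness sequences tending to zero, we determine the best worst-case rate to be $m^{-1/2}\exp((1+o(1))\sum_{k\le m}t_k/k)$, up to a logarithmic factor.

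## 1. Introduction

This paper takes up a question suggested by [T2]. Section 2 contains the main upper estimate, Sections 3 and 4 contain the lower estimates, and Section 5 deals with variable weakness.

Let $H$ be a real Hilbert space and $\mathcal D$ a dictionary, that is, a set of unit vectors with dense span. Throughout, we consider dictionaries for which $\sup_{g\in\mathcal D}|\langle x,g\rangle|$ is attained for each $x\in H$. Let $|f|_{\mathcal A_1(\mathcal D)}$ be the least $M$ such that $f$ lies in the closed convex hull of $\pm M\mathcal D$. The class $\mathcal A_1(\mathcal D)$ consists of those $f$ for which it is finite. Let $\tau=\{t_k\}_{k\ge1}$, $0<t_k\le1$.

**Weak Greedy Algorithm (WGA).** *Put $f_0:=f$. At step $m\ge1$:*

*1) choose an admissible $\varphi_m\in\mathcal D$, meaning that*
$$|\langle f_{m-1},\varphi_m\rangle|\ge t_m\max_{g\in\mathcal D}|\langle f_{m-1},g\rangle|;$$

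*2) put $f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$.*

A sequence of such choices is a *realization*, and $y_m:=|\langle f_{m-1},\varphi_m\rangle|$ is the *size* of step $m$. We write $\tau=\{t\}$ when all $t_k=t$. The case $\tau=\{1\}$ is the Pure Greedy Algorithm (PGA).

For general dictionaries, the order of best $m$-term approximation on $\mathcal A_1(\mathcal D)$ is $m^{-1/2}$. The orthogonal and relaxed greedy algorithms attain it by changing the update 2); see [DT]. For the PGA, upper estimates with exponents $1/6$, $11/62$ and $0.182\ldots$ were proved in [DT], [KT] and [S]. Following an idea of Livshitz, lower estimates with exponents $1/3$, $0.27$ and $0.1898$ were obtained in [T2], [LT2] and [L]. Klusowski and Siegel [KS] showed that $0.182\ldots$ cannot be increased.

For $\tau=\{t\}$, the exponent guaranteed for all realizations is of order $t$ as $t\to0$ ([T1], [T2]; see [ST] for recent upper estimates). For nonincreasing $\tau$, convergence is guaranteed for all $\mathcal D$, $f$ and realizations exactly when $\sum t_k/k=\infty$ ([T1], [LT1]).

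These results concern the worst realization. In particular, the lower estimate for the WGA in [T2] exhibits one slow realization. We ask how fast the WGA can be if the admissible elements are chosen well. We know of no earlier answer for fixed $t$ beyond the fact that the PGA is itself a realization.

We use the following rule. Collecting like terms, write $f_m=f-\sum_g c_m(g)g$. With $\operatorname{sign}0=0$, set
$$u_m:=\max_{g\in\mathcal D}|\langle f_m,g\rangle|,\qquad v_m:=\max_{g\in\mathcal D}\big(-\operatorname{sign}(c_m(g))\langle f_m,g\rangle\big)_+ .$$

**WGA with Backward Steps (WGAB).** *Stop if $f_m=0$. Otherwise choose $\varphi_{m+1}$ as follows.*

*1) If $v_m\ge t_{m+1}u_m$ and $v_m$ does not exceed the size of any earlier greedy step, take an element attaining $v_m$ (a backward step).*

*2) Otherwise take an element attaining $u_m$ (a greedy step).*

This is a realization of the WGA, and it needs no knowledge of $|f|_{\mathcal A_1(\mathcal D)}$. Steps that reduce an earlier coefficient are familiar from Wolfe's away steps [W] and from [ZY].

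For $0<\beta<1/2$ define
$$\rho(\beta):=\Big(\frac{(1-\beta)^2}{1-2\beta}\Big)^{1/\beta},\qquad T(\beta):=\frac{\beta\rho(\beta)}{1-\beta}.\tag{1.1}$$
Since $\ln\rho(\beta)=\sum_{k\ge2}(2^k-2)\beta^{k-1}/k$, both functions increase. Also $T(0+)=0$ and $T(0.32)>1$. Hence for $0<t\le1$ there are unique $\beta(t),\beta_*(t)\in(0,0.32)$ with
$$T(\beta(t))=t,\qquad T(\beta_*(t))^{1-\beta_*(t)}=t .$$

**Theorem 1.1.** *Let $0<t\le1$. For any $\mathcal D$ and $f\in\mathcal A_1(\mathcal D)$, the WGAB with $\tau=\{t\}$ satisfies*
$$\|f_m\|\le C(t)\,m^{-1/2+\beta(t)}|f|_{\mathcal A_1(\mathcal D)},\qquad m\ge1 .$$

Call a realization *conservative* if each $\varphi_m$ either maximizes $|\langle f_{m-1},g\rangle|$ or is one of $\varphi_1,\dots,\varphi_{m-1}$. These are the realizations that obtain new elements only through the greedy search. The WGAB is conservative, and it is optimal in this class.

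**Theorem 1.2.** *For each $0<t\le1$ there are $\mathcal D$ and a nonzero $f\in\mathcal A_1(\mathcal D)$ such that every conservative realization with $\tau=\{t\}$ satisfies*
$$\|f_m\|\ge c(t)\,m^{-1/2+\beta(t)}|f|_{\mathcal A_1(\mathcal D)},\qquad m\ge1,$$
*with $c(t)>0$.*

For $t=1$, these two theorems give the estimate of [S] and the endpoint form of the result of [KS]. The next theorem shows that even full knowledge of the dictionary gains little over the WGAB.

**Theorem 1.3.** *For each $0<t\le1$ there are $\mathcal D$ and a nonzero $f\in\mathcal A_1(\mathcal D)$ such that every realization with $\tau=\{t\}$ satisfies*
$$\|f_m\|\ge c(t)\,m^{-1/2+\beta_*(t)}|f|_{\mathcal A_1(\mathcal D)},\qquad m\ge1,$$
*with $c(t)>0$.*

In both examples $f$ is a combination of two elements of $\mathcal D$. From $T(\beta)=\beta+2\beta^2+O(\beta^3)$ we get
$$\beta(t)=t-2t^2+O(t^3),\qquad \beta_*(t)=t+O(t^2\ln(1/t)),\qquad t\to0 .$$
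Thus the exponent of the best realization is $1/2-t+o(t)$, while that of the worst is of order $t$. Approximate values are as follows.

| $t$ | 1 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| $1/2-\beta(t)$ | 0.183 | 0.212 | 0.258 | 0.336 | 0.417 |
| $1/2-\beta_*(t)$ | 0.183 | 0.224 | 0.280 | 0.359 | 0.428 |

For variable weakness put
$$S_m:=\sum_{k=1}^m\frac{t_k}{k},\qquad E_m(\tau):=\sup_{H,\mathcal D}\ \sup_{|f|_{\mathcal A_1(\mathcal D)}\le1}\ \inf_{\text{realizations}}\|f_m\| .$$

**Theorem 1.4.** *Let $\tau$ be nonincreasing.*

*(a) For $f\in\mathcal A_1(\mathcal D)$ the WGAB satisfies*
$$\|f_m\|\le e^{S_m+2}\Big(1+\sum_{k\le m}t_k^2\Big)^{-1/2}|f|_{\mathcal A_1(\mathcal D)} .$$

*(b) If $t_k\to0$, then for every $0<\delta<1$ there is $c(\tau,\delta)>0$ such that*
$$c(\tau,\delta)\,e^{(1-\delta)S_m}\le m^{1/2}E_m(\tau)\le e^{S_m+4}\ln m,\qquad m\ge3 .$$

*(c) If $\sum t_k/k=\infty$, then $m^{1/2}E_m(\tau)\to\infty$.*

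So a monotone weakness sequence that guarantees convergence never permits the worst-case order $m^{-1/2}$. It can come close: $t_k=1/\ln(k+2)$ guarantees convergence, and the WGAB then has error $O(m^{-1/2}\ln^2m)$.

## 2. Proof of Theorem 1.1

Let $|f|_{\mathcal A_1(\mathcal D)}=1$. Then $\|f\|\le1$, $\langle f_m,f\rangle\le u_m$ and $\|f_m\|^2=\|f_{m-1}\|^2-y_m^2$. A primed sum runs over greedy steps only. Set
$$Q_m:=\max(u_m,\ v_m/t_{m+1}),\qquad w_k:=\min_{0\le m<k}Q_m .$$

**Lemma 2.1.** *For any $\tau$, the WGAB satisfies $\sum_g|c_m(g)|\le\sum'_{k\le m}y_k$. Moreover, $y_k\ge w_k$ for greedy steps and $y_k\ge t_kw_k$ for backward steps.*

*Proof.* We claim that $|c_m(g)|$ is at most the total size of the greedy steps made with $g$. A greedy step preserves this property. A backward step of size $y$ replaces $|c|$ by $||c|-y|\le\max(|c|,y)$. Since $y$ is at most the size of the greedy step that introduced $g$, the property is again preserved.

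For a backward step, $y_k=v_{k-1}=t_kQ_{k-1}\ge t_kw_k$. For a greedy step with $v_{k-1}<t_ku_{k-1}$, we have $y_k=Q_{k-1}\ge w_k$. For any other greedy step, $y_k\ge v_{k-1}>y_j$ for some earlier greedy step $j$, and $y_j\ge w_j\ge w_k$ by induction. ∎

Now let $\tau=\{t\}$. For $\varepsilon>0$, let $n(\varepsilon)$ be the first $n$ with $Q_n\le\varepsilon$. It equals the number of steps with $w_k>\varepsilon$, which is finite by Lemma 2.1. Put $a(\varepsilon):=\|f_{n(\varepsilon)}\|^2$.

As in [KT] and [S], we compare the residuals at two different times.

**Lemma 2.2.** *For $0<\varepsilon'\le\varepsilon$,*
$$a(\varepsilon)\le\varepsilon'+t\varepsilon'{\sum_{w_k>\varepsilon}}'y_k+\varepsilon\sum_{\varepsilon'<w_k\le\varepsilon}y_k.\tag{2.1}$$

*Proof.* Let $n=n(\varepsilon)$ and $n'=n(\varepsilon')$. For $g\in\mathcal D$ write $c=c_n(g)$, $c'=c_{n'}(g)$, $r=\langle f_n,g\rangle$ and $r'=\langle f_{n'},g\rangle$. Then
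$$\|f_n\|^2=\langle f,f_{n'}\rangle+\sum_g\big(-cr'+(c'-c)r\big).$$
The first term is at most $\varepsilon'$. By Lemma 2.1 it suffices to prove
$$-cr'+(c'-c)r\le t\varepsilon'|c|+\varepsilon|c'-c| .$$

If $c=0$ or $cc'>0$, this follows from $v_{n'}\le t\varepsilon'$ and $u_n\le\varepsilon$.

Otherwise $c'-c$ has the sign opposite to $c$, and $|c'-c|\ge|c|$. Then $v_n\le t\varepsilon$ gives $(c'-c)r\le t\varepsilon|c'-c|$, while
$$-cr'\le\varepsilon'|c|\le t\varepsilon'|c|+(1-t)\varepsilon|c'-c| .$$
Adding the two bounds finishes the proof. ∎

Put $\beta=\beta(t)$, $\rho=\rho(\beta)$, $\mu:=\rho^{\beta-1}<1$ and $p:=(1-2\beta)/(1-\beta)$. From (1.1) we obtain
$$\frac{pt\mu}{1-p}=1-\beta,\qquad \frac{p(\mu^{p-1}-1)}{1-p}=\beta,\qquad \frac\beta t\le\frac\beta t\mu^{-p}\le1-\beta.\tag{2.2}$$

Fix $0<\delta<1$. Take $\varepsilon'=\mu\varepsilon$ in (2.1), multiply by $p\varepsilon^{-p-1}$, and integrate over $\delta<\varepsilon<1$. On the left we use $a(\varepsilon)=a(\delta)+\sum_{\delta<w_k\le\varepsilon}y_k^2$. Extending that integral to infinity adds at most $1$. By (2.2),
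$$\frac{a(\delta)}{\delta^{p}}+\sum_{w_k>\delta}\frac{y_k^2}{w_k^{p}}\le1+\frac1t+(1-\beta){\sum_{w_k>\delta}}'y_kw_k^{1-p}+\beta\sum_{w_k>\mu\delta}y_kw_k^{1-p}.$$

A step with $w_k>\delta$ contributes at least as much to the left side as to the right. For greedy steps this is because $y_k\ge w_k$, and for backward steps because $y_k\ge tw_k\ge\beta w_k$. The steps with $\mu\delta<w_k\le\delta$ contribute to the right side at most
$$\frac\beta t(\mu\delta)^{-p}\sum_{w_k\le\delta}y_k^2\le(1-\beta)\frac{a(\delta)}{\delta^{p}} .$$
Therefore
$$a(\delta)\le\frac{2}{\beta t}\,\delta^p .\tag{2.3}$$
This bound also holds for $\delta\ge1$.

At most $a(2\delta)/(t\delta)^2$ steps have $\delta<w_k\le2\delta$. Summing over dyadic intervals gives $n(\delta)\le C_1(t)\delta^{p-2}$. Choose $\delta$ with $C_1(t)\delta^{p-2}=m$. Then
$$\|f_m\|^2\le a(\delta)\le C_2(t)\,m^{-p/(2-p)}=C_2(t)\,m^{-1+2\beta},$$
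which proves Theorem 1.1.

## 3. General construction

We keep two ideas from Livshitz's construction as developed in [T2]: the step sizes are prescribed, and the dictionary is enlarged so that $f$ becomes a two-term element. Here we prescribe the Gram matrix directly. We make simultaneously admissible elements orthogonal, so that the order in which they are chosen does not matter.

All indices of dictionary elements are integers $\ge N$, where $N\ge1$. Suppose we are given:

- a positive sequence $\{q_k\}\in\ell_2$;
- a nondecreasing sequence $\Lambda_k>k$;
- numbers $P_{k,n}$, $k<n$, such that $P_{k,l+1}=0$ for $k\le l<\Lambda_k$, and $P_{k,n}\to0$ as $n\to\infty$.

Define a symmetric matrix $\Gamma$ by
$$\Gamma_{kk}:=1,\qquad \Gamma_{kl}:=(P_{k,l+1}-P_{k,l})/q_l,\quad k<l.\tag{3.1}$$
Then
$$\Gamma_{kl}=0\quad(k<l<\Lambda_k),\qquad \sum_{l>k}q_l\Gamma_{kl}=0.\tag{3.2}$$

Assume that $cI\le\Gamma\le CI$ on $\ell_2$ for some $c,C>0$. The columns $g_k$ of $\Gamma^{1/2}$ form a normalized Riesz basis with Gram matrix $\Gamma$. Put
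$$x_n:=\sum_{l\ge n}q_lg_l,\qquad f:=x_N .$$
By (3.1) we have $\langle x_n,g_k\rangle=-P_{k,n}$ for $k<n$. In particular $x_{n+1}\perp g_n$, so
$$\|x_n\|^2=a_n:=\sum_{l\ge n}q_l^2,\qquad\langle x_n,f\rangle=a_n-\sum_{k<n}q_kP_{k,n}.\tag{3.3}$$

Adjoin a unit vector $e$ orthogonal to all $g_k$. For $\kappa>0$ and $N\le N_1\le\infty$, let
$$\mathcal D:=\{g_k:k\le N_1\}\cup\Big\{e,\ \frac{e+\kappa f}{\|e+\kappa f\|}\Big\},$$
and let $H$ be its closed span. Then $|f|_{\mathcal A_1(\mathcal D)}\le2/\kappa+\|f\|$. Maximizers exist because $g_k\to0$ weakly.

**Lemma 3.1.** *Suppose that for each $n\le N_1$ there is $s_n>0$ such that $t_m\ge s_n$ for $m\le\Lambda_n$, and such that for every set of indices $U\subset[n,\infty)$:*

*(A) $\big|\sum_{l\in U,\,l>k}q_l\Gamma_{kl}\big|<s_nq_n$ for all $k<n$;*

*(B) $\big|q_l+\sum_{k\in U,\,k<l}q_k\Gamma_{kl}\big|<s_nq_n$ for all $l\ge\Lambda_n$;*

*(C) $\kappa\sum_{l\ge n}q_l|\langle f,g_l\rangle|<s_nq_n$.*

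*Then each step of any realization deletes one term $q_kg_k$, $k\le N_1$, from the expansion of $f$, for as long as such terms remain.*

*Proof.* We argue by induction. Suppose the residual is $x=\sum_{l\in U}q_lg_l$, where $n:=\min U\le N_1$ and $U$ contains all $l\ge\Lambda_n$. The number $m$ of the next step is then at most $\Lambda_n$, so $t_m\ge s_n$.

Let $n\le k<\Lambda_n$. By (3.2), indices $l\in U$ below $k$ contribute nothing to $\langle x,g_k\rangle$. Those above $k$ contribute $\sum_{l>k}q_l\Gamma_{kl}=0$, because $U$ contains all $l\ge\Lambda_k$. Hence $\langle x,g_k\rangle$ equals $q_k$ if $k\in U$, and $0$ otherwise. In particular, an admissible $g$ must satisfy $|\langle x,g\rangle|\ge s_nq_n$.

Condition (A) now excludes $g_k$ with $k<n$. Condition (B), together with (3.2), excludes $g_l$ with $l\ge\Lambda_n$. Condition (C) and $x\perp e$ exclude the two additional elements. So the step uses some $g_k$ with $k\in U$ and $k<\Lambda_n$, and it deletes $k$ from $U$. The induction hypothesis persists because $\{\Lambda_n\}$ is nondecreasing. ∎

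## 4. Specifications

We prove Theorems 1.2 and 1.3 together.

**4.1. Numerical sequences.** For Theorem 1.2 take $\beta=\beta(t)$ and $L=1$. For Theorem 1.3 take $\beta=\beta_*(t)$ and $L=1/T(\beta)$. Put $\rho=\rho(\beta)$ and $s:=L^{\beta-1}$. Thus $s=1$ in the first case and $s=t$ in the second. In both cases
$$1\le L\le1/T(\beta),\qquad t=L^\beta T(\beta)\le s.\tag{4.1}$$

Let $N$ be large and $N_1=\infty$. Set
$$q_k:=k^{\beta-1},\qquad d_k:=1-q_{k+1}/q_k,\qquad\Lambda_k:=L(k+1),$$
$$P_{k,n}:=\Big(1-\frac1k\Big)\min\Big(sd_k\sum_{\Lambda_k\le l<n}q_l,\ \ tq_n\Big).\tag{4.2}$$
We have $d_k<1/k$ and $d_k=(1-\beta)/k+O(k^{-2})$. By (3.1),
$$-td_l\le\Gamma_{kl}<sd_k,\qquad k<l.\tag{4.3}$$

We check (A) and (B) with $s_n=s$. The sequence $P_{k,l}$ first increases and then decreases in $l$, and $0\le P_{k,l}<tq_n$ for $l\ge n$. So its positive increments on $[n,\infty)$ add up to less than $tq_n$, and so do the moduli of its negative increments. This gives (A).

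Let $l\ge\Lambda_n$. By (3.2) and (4.3),
$$q_l+\sum_{k\in U,\,k<l}q_k\Gamma_{kl}<q_l+s\big(q_n-q_{\lfloor l/L\rfloor}\big)\le sq_n .$$
The same expression exceeds $-td_l\,l\,q_n>-sq_n$. This gives (B).

Next we locate the point where the minimum in (4.2) switches. For $n=\xi k$ with $L\le\xi\le2L\rho$, its two entries are
$$k^{\beta-1}\Big(\frac{s(1-\beta)}\beta(\xi^\beta-L^\beta)+O(1/k)\Big)\qquad\text{and}\qquad k^{\beta-1}t\xi^{\beta-1}.$$
The difference of the main terms has positive derivative in $\xi$, and by (1.1) and (4.1) it vanishes at $\xi=L\rho$. Hence the switch occurs at $n=L\rho k+O(1)$.

Define a symmetric kernel by setting, for $0<x\le y$,
$$K(x,y):=\begin{cases}0,&y\le Lx,\\ s(1-\beta)/x,&Lx<y\le L\rho x,\\ -t(1-\beta)/y,&y>L\rho x.\end{cases}$$
For $k\le l$ and $(x,y)\in[k,k+1]\times[l,l+1]$ we obtain
$$(\Gamma-I)_{kl}-K(x,y)=O\big(1/(kl)\big).\tag{4.4}$$
The exceptions are the pairs with $l$ within $O(1)$ of $k$, $Lk$ or $L\rho k$, for which the error is $O(1/l)$. These constants do not depend on $N$.

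**4.2. Positivity of $\Gamma$.**

**Lemma 4.1.** *The operator with kernel $K$ is bounded on $L_2(0,\infty)$, and $I+K\ge cI$ for some $c>0$.*

*Proof.* Put $\alpha:=1/2-\beta$, $h:=\ln(L\rho)$ and $A:=L^{-\alpha}\sqrt\rho$. By (4.1), $h\le\ln((1-\beta)/\beta)$.

The unitary map $F\mapsto e^{u/2}F(e^u)$ turns $K$ into convolution with an even integrable function. For $u>0$ this function equals $(1-\beta)Ae^{(u-h)/2}$ on $(\ln L,h)$, equals $-\beta Ae^{(h-u)/2}$ on $(h,\infty)$, and vanishes elsewhere. So $I+K$ has Fourier multiplier $1+J_1+J_2$, where, with $z:=h\omega$,
$$J_1=2(1-\beta)A\int_{\ln L}^he^{(u-h)/2}\cos\omega u\,du,\qquad J_2=2\beta A\,\frac{\omega\sin z-\frac12\cos z}{\omega^2+\frac14}.$$
The multiplier is even and continuous, and it tends to $1$ at infinity. It therefore suffices to prove $J_1+J_2>-1$ for $\omega\ge0$. Note that $\sqrt{\rho(1/4)}=81/64$.

*I. Case $z\le\pi/2$.* We have $\cos\omega u\ge\cos z$ in $J_1$, and $J_2\ge-4\beta A\cos z$. Hence
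$$J_1+J_2\ge-4L^{-\alpha}\big(1-\beta-(1-2\beta)\sqrt\rho\big)\cos z .$$
The expression in parentheses is less than $1/4$. For $\beta\le1/4$ this follows from $\rho>1$, and for $1/4<\beta<1/3$ from $\sqrt\rho>5/4$.

*II. Case $z>\pi/2$, $\beta\le1/4$.* We have
$$|J_1|\le4(1-\beta)(\sqrt\rho-1)\le51/64,$$
since both $\beta(1-\beta)$ and $(\sqrt\rho-1)/\beta$ increase with $\beta$.

Also $J_2=2\beta A(\omega^2+\frac14)^{-1/2}\sin(z-\phi)$ with $0<\phi<\pi/2$. As $\sin y\ge-y/4$ for $y\ge0$, we get $J_2\ge-\beta Ah/2$. The inequality $\ln x\le x/4+\ln4-1$ gives $\beta h<0.3$, and $A\le81/64$. Thus $J_1+J_2>-0.99$.

*III. Case $z>\pi/2$, $\beta>1/4$.* We claim that
$$J_1+J_2\ge-\tfrac34Ah.\tag{4.5}$$
If $z\le\pi$, then $J_2\ge0$, and the integrand in $J_1$ is negative on a set of length at most $h/2$. This gives (4.5).

If $z>\pi$, we integrate explicitly:
$$J_1+J_2=\frac{2A}{\omega^2+\frac14}\Big(\alpha\cos z+\omega\sin z-\frac{1-\beta}{\sqrt\rho}\big(\tfrac12\cos(\omega\ln L)+\omega\sin(\omega\ln L)\big)\Big).$$
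Here $(1-\beta)/\sqrt\rho\le3/5$, and $\alpha\cos z+\omega\sin z=\sqrt{\alpha^2+\omega^2}\,\sin(z+\phi)$ with $0<\phi\le\alpha h/\pi<0.1$. Apply the inequality $\sin y\le\frac12+\frac38y$, valid for $y\ge0$, to $y=z+\phi-\pi\le z-3$. This yields
$$J_1+J_2\ge-\frac{2A}\omega\Big(\frac12+\frac38(z-3)+\frac35\Big)\ge-\frac34Ah .$$

It remains to check that $Ah<4/3$. Since $\alpha h<1$, the product $Ah$ increases with $L$, so we may take $L=1/T(\beta)$. Then $A=T(\beta)^\alpha\sqrt\rho$ increases with $\beta$, and $h=\ln((1-\beta)/\beta)$ decreases. Evaluation at the endpoints gives the following bounds. In the last row we use $A\le\sqrt{\rho(0.32)}$.

| range of $\beta$ | bound for $A$ | bound for $h$ |
|---|---|---|
| $[0.25,0.27]$ | 1.19 | 1.10 |
| $[0.27,0.29]$ | 1.30 | 1.00 |
| $[0.29,\beta(1)]$ | 1.48 | 0.90 |

Each product is less than $4/3$. ∎

Identify $\ell_2$ with the functions on $[N,\infty)$ that are constant on each interval $[k,k+1)$. By (4.4), $\Gamma$ differs from the compression of $I+K$ to this subspace by an operator of Hilbert–Schmidt norm $O(N^{-1/2})$. We can therefore fix $N$ so large that $cI\le\Gamma\le CI$ with $c>0$.

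**4.3. Completion of the proofs.** By (4.1),
$$\int_0^lx^{\beta-1}K(x,l)\,dx=q_l\Big(-\frac{t(1-\beta)}{\beta(L\rho)^{\beta}}+sL^{1-\beta}(\rho^{1-\beta}-1)\Big)=-q_l .$$
Using (3.2), (4.4) and $\sum q_k/k<\infty$, we conclude that
$$\langle f,g_l\rangle=q_l+\sum_{k<l}q_k\Gamma_{kl}=O(1/l),$$
with a constant that depends on $N$. Since $\sum_{l\ge n}q_l/l=O(q_n)$, condition (C) holds for small $\kappa$.

In the setting of Theorem 1.3 we have $s=t$, so Lemma 3.1 applies with $\tau=\{t\}$. After $m$ steps, any realization has deleted $m$ terms. Hence
$$\|f_m\|^2\ge c\sum_{l\ge N+m}q_l^2\ge c'm^{-1+2\beta},$$
which proves Theorem 1.3.

In the setting of Theorem 1.2 we have $s=1$ and $\Lambda_n=n+1$. The proof of Lemma 3.1 with $\tau=\{1\}$ shows that $g_n$ is the only maximizer for $x_n$. An earlier element $g_k$ satisfies $|\langle x_n,g_k\rangle|=P_{k,n}<tq_n$, so it is not admissible for $\tau=\{t\}$. Every conservative realization therefore has $f_m=x_{N+m}$, and (3.3) proves Theorem 1.2.

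## 5. Proof of Theorem 1.4

**5.1. Upper estimates.** We adapt the normalized recursion of [DT] and [T1]. Let $|f|_{\mathcal A_1(\mathcal D)}=1$ and assume $f_m\ne0$. Put
$$D_k:=1+{\sum_{j\le k}}'t_jy_j,\qquad\xi_k:=\|f_k\|^2/D_k^2,\qquad z_k:=y_k/D_{k-1}.$$
By Lemma 2.1 and the monotonicity of $\tau$,
$$\|f_k\|^2\le u_k+v_k{\sum_{j\le k}}'y_j\le Q_kD_k .$$
The ratio $\|f_k\|^2/D_k$ is nonincreasing, so $w_k\ge\|f_{k-1}\|^2/D_{k-1}$. Lemma 2.1 now gives $z_k\ge t_k\xi_{k-1}$ for all steps, and $z_k\ge\xi_{k-1}$ for greedy steps. Also $\xi_k\le\xi_{k-1}-z_k^2$. It follows that $1/\xi_k\ge1/\xi_{k-1}+t_k^2$, and hence
$$\xi_m\le\Big(1+\sum_{k\le m}t_k^2\Big)^{-1}.\tag{5.1}$$

We claim that $\sum'_{k\le n}z_k\le\ln n+2$ for each $n\le m$. A greedy step satisfies
$$z_k\le z_k^2/\xi_{k-1}\le\ln(\xi_{k-1}/\xi_k),$$
so the greedy steps with $\xi_k\ge1/n$ contribute at most $\ln n$. The first step with $\xi_k<1/n$ contributes at most $1$. The later steps have $\sum z_k^2\le1/n$, so they contribute at most $1$ by the Cauchy inequality. This proves the claim.

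Summation by parts now gives $\ln D_m\le\sum'_{k\le m}t_kz_k\le S_m+2$. Together with (5.1), this proves (a).

For fixed $m\ge3$, apply (a) to the sequence $\{\max(t_k,1/\ln m)\}$. Its realizations are also realizations for $\tau$, and $S_m$ increases by at most $2$. This proves the upper estimate in (b).

**5.2. Lower estimate.** Fix $0<\delta<1$. We show that for a sufficiently small $\eta=\eta(\delta)\in(0,1/4)$ and every nonincreasing $\tau$,
$$E_m(\tau)\ge c(\delta)\,m^{-1/2}\exp\Big(\sum_{i\le m}\frac{\min((1-\delta)t_i,\eta)}i\Big).\tag{5.2}$$
This implies (c) and the lower estimate in (b).

*Choice of parameters.* Put $N:=\lceil1/\eta\rceil$ and $M(\theta):=\#\{i\le m:(1-\delta)t_i\ge\theta\}$. For $k\ge N$, let $\theta_k$ be the largest $\theta\in(0,\eta]$ with $k\le\theta^2M(\theta)$. This defines a nonincreasing sequence on a range $N\le k\le N_1$ with $N_1\le m$, unless there is no such $k$.

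For $0<\theta\le\eta$ we have
$$\sum_{k:\,\theta_k\ge\theta}\frac1k\ge\sum_{i\le M(\theta)}\frac1i-1-\ln(N/\theta^2).$$
Integrating in $\theta$ gives
$$\sum_{k=N}^{N_1}\frac{\theta_k}k\ge\sum_{i\le m}\frac{\min((1-\delta)t_i,\eta)}i-C(\delta).\tag{5.3}$$
If the range is empty, the sum in (5.2) is thus at most $C(\delta)$. In that case (5.2) follows by taking an orthonormal dictionary and letting $f$ be the average of $2m$ of its elements.

Otherwise, put $\theta_k:=\frac14\sqrt{N_1/m}\le\theta_{N_1}$ for $k>N_1$. We use the construction of Section 3 with $\kappa=1$ and
$$b_{N-1}:=1,\qquad q_k:=\theta_kb_{k-1}/k,\qquad b_k:=b_{k-1}+q_k,$$
$$\Lambda_k:=k/\theta_k^2,\qquad s_k:=\theta_k/(1-\delta),\qquad\chi_{k,n}:=\min\Big(1,\ \ln_+\frac{n-1}{\Lambda_k}\Big),$$
$$B_n:=1+\sum_{k<n}q_k\chi_{k,n},\qquad F_n:=a_n/B_n,\qquad P_{k,n}:=\chi_{k,n}F_n .$$
For $n\le N_1$ we have $\Lambda_n\le M(\theta_n)$, so $t_i\ge s_n$ for $i\le\Lambda_n$.

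*Verification of the hypotheses.* All $O$-constants below are absolute. The sequence $\{q_k\}$ decreases, and
$$q_l\le e^\eta(n/l)^{1-\eta}q_n\quad(l\ge n),\qquad\text{so}\qquad a_n\le(1+O(\eta))\,nq_n^2.\tag{5.4}$$
If $\chi_{k,n}<1$, then $\theta_k\le\min(\eta,2\sqrt{k/n})\le\sqrt{2\eta}\,(k/n)^{1/4}$. Hence $B_n\ge(1-O(\sqrt\eta))\,b_{n-1}$. For small $\eta$ it follows that
$$F_n\le(1+O(\sqrt\eta))\,\theta_nq_n<s_nq_n.\tag{5.5}$$

The sequence $\{F_n\}$ decreases to zero, and
$$P_{k,l+1}-P_{k,l}=F_{l+1}(\chi_{k,l+1}-\chi_{k,l})-\chi_{k,l}(F_l-F_{l+1}).\tag{5.6}$$
Any sum of these increments over indices $l\ge n$ lies in $[-F_n,F_n]$, so (5.5) gives (A). By (3.3), $\langle x_n,f\rangle=F_n$. Thus $q_l\langle f,g_l\rangle=F_l-F_{l+1}\ge0$, and (5.5) gives (C).

Next, $\chi_{k,l+1}-\chi_{k,l}\le2/l$. Hence $B_{l+1}-B_l\le2b_{l-1}/l$ and
$$F_l-F_{l+1}\le\frac{q_l^2+F_l(B_{l+1}-B_l)}{B_l}=O(\theta_lq_l/l).$$
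By (5.6), $\Gamma_{kl}=O(\theta_l/l)$ for $k<l$. The matrix $(1/\max(k,l))$ is bounded on $\ell_2$ by Hardy's inequality, so $\|\Gamma-I\|\le1/2$ for small $\eta$.

Finally, let $l\ge\Lambda_n$. By (5.4), $q_l\le e^\eta\sqrt\eta\,\theta_nq_n$. For $k<l$, the entry $\Gamma_{kl}$ vanishes unless $k\le\eta^2l$. Therefore $\sum_{n\le k<l}q_k|\Gamma_{kl}|=O(\eta^2\theta_nq_n)$, and (B) holds for small $\eta$.

*The remaining steps.* By Lemma 3.1, every realization reaches $x:=x_{N_1+1}$ after $N_1-N+1\le m$ steps. Put $b:=b_{N_1}$ and $a:=\|x\|^2$. From (5.4) and the bound $q_l\ge\theta_lb/l$ for $l>N_1$, we get
$$\frac{b^2}{32m}\le a\le\frac{b^2}{8m}.$$

Choose $v$ in the closed span of all the $g_l$ such that
$$\langle v,g_l\rangle=-1\quad(l\le N_1),\qquad\langle v,g_l\rangle=bq_l/a\quad(l>N_1).$$
Then $\|v\|^2\le2(N_1+b^2/a)\le66m$, $\langle v,x\rangle=b$ and $\langle v,f\rangle=1$. In particular, $|\langle v,g\rangle|\le1$ for all $g\in\mathcal D$.

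The remaining steps up to step $m$ have total size at most $\sqrt{ma}\le b/2$. Hence $\langle v,f_m\rangle\ge b/2$, and
$$\|f_m\|\ge\frac{b}{2\sqrt{66m}} .$$
Since $|f|_{\mathcal A_1(\mathcal D)}\le3$ and $\ln b\ge\sum_{k=N}^{N_1}\theta_k/k-1$, estimate (5.2) follows from (5.3). This completes the proof of Theorem 1.4.

**Remark 5.1.** For $0<t<1$, we have not determined where the optimal exponent over all realizations lies between $1/2-\beta(t)$ and $1/2-\beta_*(t)$. By Theorem 1.2, any improvement on the WGAB must introduce new elements that are not maximizers. We also do not know whether the factor $\ln m$ in Theorem 1.4(b) is needed.
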